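\documentclass[10pt]{article}
\usepackage[margin=.85in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{objective}{Objective}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aD}{a_\mathrm{D}}
\newcommand{\tgo}{t_\mathrm{go}}

\title{Exact Time-to-go against a Straight-flying Target:\\ Deviated Pursuit in the Plane and Skew Pursuit in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In time-constrained three-agent pursuit-evasion, the defender uses deviated pursuit because that law has an exact time-to-go against a constant-velocity target. We ask which other laws have one, for a constant-speed defender whose heading depends on the relative position alone. In the plane, among nonconstant analytic bearing-only laws, there is no other: a time-to-go that is elementary in arbitrary analytic functions of the bearing and of the target velocity, taken separately, forces the navigation gain to equal one. In particular, pure proportional navigation with any other nonzero gain has no such formula. In space, we find a three-parameter family of generally non-planar laws, called skew pursuit, with an algebraic time-to-go against every slower target. Among smooth laws with uniformly acute lead angle and bounded gain, these are the only ones whose time-to-go is a finite sum of products of functions of position and functions of target velocity. If the launch heading is free, skew pursuit gives a rendezvous at any time beyond a threshold, with any terminal heading in an explicit cone, from every initial position off one line. If the defender is at most twice as fast as its target, then for each such position and each heading in a narrower cone, one acceleration bound serves all sufficiently late rendezvous times.
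\end{abstract}

\section{Introduction}\label{sec:intro}
Teams of unmanned vehicles often have to meet at agreed times. A defender that protects an evader from a pursuer, for example, must reach one of the two before they reach each other. Guidance laws for such tasks are usually built around the time-to-go of a baseline law, so their accuracy depends on how well that quantity is known.

Sinha, Kumar and Mukherjee \cite{SKM} treated the three-agent problem in this way. Their evader nulls its line-of-sight (LOS) rate, which induces a pursuer guided by proportional navigation to fly straight. Their defender then meets either agent with a chosen time margin. They base the defender's strategy on deviated pursuit, on the ground that it has an exact time-to-go against a moving target while most other laws do not. This leaves open whether formulas for other laws have yet to be found or do not exist.

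The formula for deviated pursuit is classical \cite{Shneydor}. Isochrones of pursuit and pursuit curves with a constant lead angle were studied in \cite{Lotka,Wunderlich}, and short derivations for pure pursuit are discussed in \cite{CS}. Deviated pursuit was used for impact time control in \cite{LS,KM}. Most other impact time laws start from proportional navigation, following \cite{JLT}. Against a stationary target, the time-to-go of pure proportional navigation is an incomplete beta function \cite{CK}. Against a moving target, the range has an infinite product representation \cite{Becker}, and the time-to-go is obtained by estimation algorithms \cite{DG,GGR}. We know of no earlier proof that a closed form is impossible.

In space, a vector law for impact time and angle was obtained in \cite{Dong} by feeding back an explicit time-to-go estimate. Proportional navigation with a range-dependent gain was solved analytically in \cite{Cao}, with a relative reference frame for moving targets. For a stationary target, a helical term that leaves the time-to-go prediction intact was introduced in \cite{Helical}. Minimum-effort planar guidance with both constraints was computed by a trained network in \cite{Wu}. These works design particular laws, and do not ask which laws admit a formula.

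In this paper, we answer that question for two broad classes of laws that do not use the target's velocity. The target flies straight at constant speed in all our theorems. The contributions are as follows.
\begin{itemize}
\item We give a three-parameter family of spatial laws, called skew pursuit, with an exact time-to-go against every slower target (Theorem~\ref{thm:skew}).
\item We prove that a nonconstant analytic bearing-only law in the plane has a closed-form time-to-go only if it is deviated pursuit (Theorem~\ref{thm:plane}). The formula may contain arbitrary special functions of the bearing alone and of the target velocity alone.
\item We prove that skew pursuit is the only smooth spatial law with uniformly acute lead angle and bounded gain whose time-to-go is separable (Theorem~\ref{thm:space}). The competing laws may use range as well as bearing.
\item For a free launch heading, we prescribe both the time and the heading of the rendezvous, within explicit ranges, by solving one quadratic equation. We determine exactly when the acceleration stays bounded, and show that the bound is then uniform over late rendezvous times (Theorem~\ref{thm:design}). Planar deviated pursuit reaches only a bounded set of times with bounded acceleration.
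\end{itemize}

Section~\ref{sec:model} gives the model and the objectives, and Section~\ref{sec:skew} introduces skew pursuit. The two classifications occupy Sections~\ref{sec:plane} and~\ref{sec:space}. Section~\ref{sec:design} returns to the defender's task, Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusions} concludes.

\section{Steered Vehicle Model}\label{sec:model}
We consider the phase in which the evader and the pursuer have constant velocities. The defender's \emph{target} is the pursuer in the aggressive stance and the evader in the defensive stance. Let $z$ be the position of the target relative to the defender, and let $r=|z|$. Denote the velocities of the target and the defender by $w$ and $u$. Then
\begin{equation}\label{eq:kin}
\dot z=w-u,\qquad |u|=v,\qquad \aD=\dot u,
\end{equation}
where the speed $v$ is constant. A law prescribes $u=u(z)$, including at launch. Its time-to-go $T(z,w)$ is the time needed to reach $z=0$. Since $T$ decreases at unit rate,
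\begin{equation}\label{eq:pde}
\ip{u(z)-w}{\nabla T}=1 .
\end{equation}
Gradients are always taken with respect to $z$.

\begin{definition}\label{def:bearing}
A planar \emph{bearing law} is $u=v(\cos\gamma(\lambda),\sin\gamma(\lambda))$, where $\lambda$ is the LOS angle and $\gamma$ is real-analytic and nonconstant on an open interval. Its lead angle is $\delta=\gamma-\lambda$, and its navigation gain is $N=d\gamma/d\lambda$.
\end{definition}
The signed lateral acceleration of such a law is $vN\dot\lambda$. Pure proportional navigation is the case $\gamma=N\lambda+\mathrm{const}$, and deviated pursuit is the case $N\equiv1$. Gains scheduled analytically on the lead angle are also included. By scaling, $T=rF(\lambda,w)$.

\begin{definition}\label{def:closed}
At a given point, let $\mathcal A$ and $\mathcal C$ be the fields of complex meromorphic germs in $\lambda$ alone and in $w$ alone, and let $\mathcal K$ be the field they generate. An \emph{elementary extension} of $\mathcal K$ is a field of meromorphic germs obtained in finitely many steps, each adjoining an algebraic element, an exponential or a logarithm. The time-to-go has a \emph{closed form} if, near some point $(\lambda,w)$, the function $F$ is finite and belongs to an elementary extension of $\mathcal K$.
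\end{definition}

\begin{definition}\label{def:position}
A spatial \emph{position law} is a smooth map $u:\R^3\setminus\{0\}\to\R^3$ such that, for some $c_0,C_0>0$,
\begin{equation}\label{eq:admissible}
|u|=v,\qquad \ip{u}{z}\ge c_0|z|,\qquad |Du|\le C_0/|z| .
\end{equation}
Its time-to-go is \emph{separable} if $T(z,w)=\sum_{i=1}^k f_i(z)g_i(w)$ for all $z\ne0$ and all $w$ in some nonempty open subset of $\{|w|<c_0\}$. The functions $f_i$ and $g_i$ are arbitrary.
\end{definition}
The inequalities in \eqref{eq:admissible} say that the lead angle is uniformly acute and the gain is bounded. For $|w|<c_0$ they give $T\le r/(c_0-|w|)$. This bound and continuous dependence on initial conditions make $T$ continuous in $z$. Hence \eqref{eq:pde} holds on $\R^3\setminus\{0\}$ in the sense of distributions.

\begin{objective}
Find all planar bearing laws with a closed-form time-to-go.
\end{objective}
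\begin{objective}
Find all spatial position laws with a separable time-to-go.
\end{objective}
\begin{objective}
Use these laws to prescribe the time and the heading of the defender's rendezvous.
\end{objective}

Both classifications reduce to an identity
\begin{equation}\label{eq:PQ}
\ip{u-w}{\nabla P(z,w)}=Q(w)\not\equiv0,
\end{equation}
with $P$ and $Q$ polynomial in $w$. Let $P_j$ and $Q_j$ be their homogeneous parts of degree $j$ in $w$, with $P_{-1}=0$, and let $d$ be the degree of $P$. Then \eqref{eq:PQ} reads
\begin{equation}\label{eq:rec}
\ip{w}{\nabla P_{j-1}}=\ip{u}{\nabla P_j}-Q_j(w),\qquad j\ge0 .
\end{equation}

\section{Skew Pursuit Strategy of the Defender}\label{sec:skew}
For a constant vector $\omega\in\R^3$, we define \emph{skew pursuit} by
\begin{equation}\label{eq:skew}
u=v\frac{Mz}{|Mz|},\qquad Mz=z+\omega\times z .
\end{equation}
This is a position law with $c_0=v/\sqrt{1+|\omega|^2}$. It uses only the direction of the LOS.

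\begin{theorem}\label{thm:skew}
For every $\omega$, every $z\ne0$ and every constant $w$ with $|w|<v$, the law \eqref{eq:skew} reaches the target in the time
\begin{equation}\label{eq:T}
T(z,w)=\frac{v\,|z+\omega\times z|+\ip{z-\omega\times z}{w}}{v^2-|w|^2}.
\end{equation}
\end{theorem}
\begin{proof}
The numerator is $\mathcal V=v|Mz|+\ip{z}{Mw}$. Since $|M^\top z|=|Mz|$,
\begin{equation}\label{eq:sandwich}
(v-|w|)\,|Mz|\le\mathcal V\le(v+|w|)\,|Mz| .
\end{equation}
Since $\ip{x}{Mx}=|x|^2$ for every $x$, we have, as long as $z\neq0$,
\[
\dot{\mathcal V}=\ip{u}{M(w-u)}+\ip{w-u}{Mw}=\ip{w}{Mw}-\ip{u}{Mu}=|w|^2-v^2 .
\]
Thus $\mathcal V$ first vanishes at the time \eqref{eq:T}, and by \eqref{eq:sandwich} so does $z$.
\end{proof}
For $\omega=0$ this is the classical argument for pure pursuit. If the engagement is planar and $\omega$ is $\tan\delta$ times the unit normal, then \eqref{eq:skew} is deviated pursuit. Writing $\varphi$ for the target's heading, we recover the formula used in \cite{SKM},
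\begin{equation}\label{eq:Tplane}
T=\frac{r\sec\delta\,\bigl[v+|w|\cos(\varphi-\lambda+\delta)\bigr]}{v^2-|w|^2}.
\end{equation}
For general $\omega$, the lead angle varies and the path is not planar. The steering command is
\begin{equation}\label{eq:command}
\aD=\frac{v}{|Mz|}\,\Pi M(w-u),
\end{equation}
where $\Pi$ projects onto the plane normal to $u$. It has no singularity before the rendezvous.

\begin{remark}
Every unit launch heading $n_0$ with $\ip{z}{n_0}>0$ is produced by a line of parameters, namely $\omega=z\times n_0/\ip{z}{n_0}+hz$ with $h\in\R$. The computation of $\dot{\mathcal V}$ is also unchanged if $\omega$ varies with $\dot\omega$ parallel to $z$. Such laws have memory and lie outside the two classes studied below.
\end{remark}

\section{Exact Time-to-go in the Plane}\label{sec:plane}
In this section we scale to $v=1$, and a prime denotes $\partial/\partial\lambda$. Let $w_r$ and $w_\lambda$ be the components of $w$ along and across the LOS. Then \eqref{eq:pde} becomes
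\begin{equation}\label{eq:ode}
XF'+YF=1,\qquad X=\sin\delta-w_\lambda,\qquad Y=\cos\delta-w_r .
\end{equation}
The polynomial ring $\mathcal A[w]$ equals $\mathcal A[X,Y]$. Since $w_\lambda'=-w_r$,
\begin{equation}\label{eq:Xprime}
X'=N\cos\delta-Y .
\end{equation}
We first show that a closed form yields a solution of \eqref{eq:ode} that is rational in $w$. The next lemma combines the first-order case of a theorem of Davenport and Singer \cite{DS} with a standard descent. We include a proof by Rosenlicht's method of differentials \cite{Rosenlicht}.

\begin{lemma}\label{lem:liouville}
Let $\alpha,\beta\in\mathcal A(w)$, and suppose that $F'=\alpha F+\beta$ has a solution in an elementary extension $\mathcal E$ of $\mathcal K$. Then either this equation has a solution in $\mathcal A(w)$, or $H'=j\alpha H$ has a nonzero solution in $\mathcal A(w)$ for some integer $j\ge1$.
\end{lemma}
\begin{proof}
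The constants of $\mathcal E$ are $\mathcal C\subset\mathcal K$. In the space of K\"ahler differentials $\Omega_{\mathcal E/\mathcal K}$, we have $df=0$ exactly when $f$ is algebraic over $\mathcal K$. The derivation acts on this space by $(f\,dg)'=f'\,dg+f\,d(g')$. Each transcendental step of the tower supplies elements with $f_i'/f_i=g_i'$, and hence a closed form $\eta_i=df_i/f_i-dg_i$ with $\eta_i'=0$. These forms are triangular in the differentials of the adjoined transcendentals, so they are a basis.

Write $dF=\sum H_i\eta_i$. From $(dF)'=\alpha\,dF$ we get $H_i'=\alpha H_i$. If $dF\ne0$, the $H_i$ are therefore constant multiples of one nonzero solution $H$ of $H'=\alpha H$. Thus $dF=H\eta$, with $\eta$ closed and $\eta'=0$. If also $dH\neq0$, then $0=d(dF)=dH\wedge\eta$ gives $\eta=c\,dH/H$. Both $\eta$ and $dH/H$ have zero derivative, so $c$ is constant and $d(F-cH)=0$. In every case, one of $F$, $H$ and $F-cH$ is algebraic over $\mathcal K$. Taking the normalized trace of $F$ or $F-cH$, or the norm of $H$, proves the lemma with $\mathcal K$ in place of $\mathcal A(w)$.

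Let $G\in\mathcal K$ be the solution so obtained, and let $\mathcal R$ be the ring generated by $\mathcal A(w)$ and $\mathcal C$. Choose a basis of $\mathcal C$ over $\CC(w)$ that contains $1$. It is also a basis of $\mathcal R$ over $\mathcal A(w)$, as one sees by normalizing and differentiating a shortest linear relation. The ideal $\{b\in\mathcal R:bG\in\mathcal R\}$ is nonzero. It is closed under differentiation, because $b'G=(bG)'-bG'$ and $G$ solves a linear equation over $\mathcal A(w)$. Take a nonzero element of this ideal with the fewest terms, scaled to have one coordinate equal to $1$. Its derivative has fewer terms and so vanishes. The element therefore lies in $\mathcal C$ and is a unit. Hence $G\in\mathcal R$. The required solution is the coordinate of $G$ at $1$ in the inhomogeneous case, and any nonzero coordinate in the homogeneous case.
\end{proof}

\begin{lemma}\label{lem:rational}
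Suppose that a bearing law with $\cos\delta\not\equiv0$ has a closed-form time-to-go. Then, on some interval of bearings,
\begin{equation}\label{eq:pQ}
Xp'+Yp=Q(w)\not\equiv0,
\end{equation}
where $Q$ is a real polynomial and $p$ is a polynomial in $w$ with real-analytic coefficients in $\lambda$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:liouville} to \eqref{eq:ode}. Suppose that a nonzero $H\in\mathcal A(X,Y)$ solves $XH'+jYH=0$ with $j\ge1$. Write $H=X^eH_0$, where $H_0$ has neither a zero nor a pole along $X=0$. Dividing the equation by $H$, setting $X=0$ and using \eqref{eq:Xprime} gives
\[
eN\cos\delta+(j-e)Y=0\quad\text{in }\mathcal A(Y).
\]
This forces $e=j$ and $N\cos\delta\equiv0$, which is excluded. So \eqref{eq:ode} has a solution in $\mathcal A(w)$.

Let $R$ be an irreducible factor of its denominator, with multiplicity $e\ge1$. If $R$ is a multiple of $X$, the leading pole in \eqref{eq:ode} gives $(e+1)Y-eN\cos\delta=0$, which is impossible. Otherwise the pole of order $e+1$ must cancel, so $R$ divides $R'$. Differentiation does not raise the degree in $w$, so $R'=\kappa R$ with $\kappa\in\mathcal A$. If we normalize one coefficient of $R$, as a polynomial in $w$, to be $1$, then $\kappa=0$. The denominator is therefore a polynomial $Q\in\CC[w]$. To obtain \eqref{eq:pQ}, multiply by the conjugate of $Q$, take real parts, and shrink the interval.
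\end{proof}

\begin{theorem}\label{thm:plane}
If a planar bearing law has a closed-form time-to-go, then $N\equiv1$, so that the law is deviated pursuit. Conversely, deviated pursuit with $|\delta|<\pi/2$ has the closed form \eqref{eq:Tplane} for $|w|<v$.
\end{theorem}
\begin{proof}
The converse follows from Theorem~\ref{thm:skew}. If $\cos\delta\equiv0$, then $N\equiv1$ already. We may therefore assume \eqref{eq:pQ}. This is a polynomial identity in $w$, so it holds for all $w$, whether or not capture occurs. We examine it at $|w|=1$ and at $w=\infty$.

\emph{Equal speeds.} At $w=u(\lambda)$ we have $X=Y=0$. Thus $Q$ vanishes on an arc of the unit circle and is divisible by $1-|w|^2$. If $p$ vanishes on the circle for every $\lambda$, divide both $p$ and $Q$ by this factor and repeat. We may thus assume that $Q$ vanishes on the circle while $p$ does not vanish identically there.

Put $w=(\cos\varphi,\sin\varphi)$ and $\chi=(\gamma+\varphi)/2-\lambda$. Then
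\[
X=2\cos\chi\,\sin\frac{\gamma-\varphi}{2},\qquad Y=-2\sin\chi\,\sin\frac{\gamma-\varphi}{2},
\]
and \eqref{eq:pQ} reduces to
\begin{equation}\label{eq:circle}
p'\cos\chi=p\sin\chi .
\end{equation}
Fix any $\lambda_1$ in the interval, and choose $\varphi_1$ with $\chi(\lambda_1,\varphi_1)=\pi/2$. Expand $p$ in powers of $\varphi-\varphi_1$. The first coefficient that is not identically zero is an analytic function of $\lambda$, and it solves \eqref{eq:circle} with $\varphi=\varphi_1$. Let $m\ge0$ be its order of vanishing at $\lambda_1$. Comparing the coefficients of $(\lambda-\lambda_1)^m$ gives $-m\chi'(\lambda_1)=1$. Since $\chi'=N/2-1$, we obtain
\begin{equation}\label{eq:quantized}
N(\lambda_1)=2-\frac2m,\qquad m\in\{1,2,\dots\}.
\end{equation}
The continuous function $N$ takes only countably many values, so it is constant. It is nonzero, and hence $1\le N<2$.

\emph{Infinite speed.} The function $P=rp$ satisfies \eqref{eq:PQ} on a convex open sector and is homogeneous of degree one in $z$. By \eqref{eq:rec} with $j=d+1$, the Hessian of $P_d(\cdot,w)$ is constant in the direction $w$. For $z$ and $w$ in the sector, it follows that
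\[
\nabla^2P_d(z,w)=\nabla^2P_d(z+tw,w)=t^{-1}\nabla^2P_d(w+z/t,w)\longrightarrow0\qquad(t\to\infty).
\]
Hence $P_d=\ip{A(w)}{z}$ for a nonzero homogeneous polynomial map $A$ of degree $d$. The gradient of \eqref{eq:rec} with $j=d$ is
\[
(\nabla^2P_{d-1})\,w=(Du)^\top A(w).
\]
At $w=z$, the left side vanishes by Euler's identity. Since $N\neq0$, the range of $Du$ is the line normal to $u$. So $A(z)$ is parallel to $u(z)$. Identifying $\R^2$ with $\CC$, this says
\[
A(e^{i\lambda})=e^{2i\gamma(\lambda)}\,\overline{A(e^{i\lambda})},\qquad \gamma(\lambda)=N\lambda+\mathrm{const}.
\]
By analyticity, the identity holds for all real $\lambda$. Replacing $\lambda$ by $\lambda+\pi$ multiplies $A$ by $(-1)^d$, so $e^{2\pi iN}=1$. Thus $N$ is an integer in $[1,2)$.
\end{proof}

\begin{corollary}\label{cor:PN}
For every real $N\notin\{0,1\}$ and every value of the invariant $\gamma-N\lambda$, the time-to-go of planar pure proportional navigation has no closed form, in the sense of Definition~\ref{def:closed}, on any open set of bearings and target velocities.
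\end{corollary}
The incomplete beta function of the stationary case depends on the bearing alone, so Definition~\ref{def:closed} admits it. The corollary shows that no elementary combination of such functions with functions of $w$ stays exact for all small target velocities. It does not exclude formulas for special values of $w$, or quadratures that involve $\lambda$ and $w$ jointly.

\section{Exact Time-to-go in Space}\label{sec:space}
We now allow the law to depend on range. Call a function on $\R^3$ \emph{tame} if it is continuous and bounded by a constant multiple of $|z|$. If $f$ is tame and $\ip{w}{\nabla f}$ equals a bounded function away from the origin, a cutoff shows that the equality holds in distributions on all of $\R^3$. We use this without further mention.

\begin{lemma}\label{lem:separable}
If a position law has a separable time-to-go, then \eqref{eq:PQ} holds on $\R^3\setminus\{0\}$ for some $P$ with tame coefficients.
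\end{lemma}
\begin{proof}
The functions $T(\cdot,w)$ are tame and span a finite-dimensional space. Let $f_1,\dots,f_k$ be a basis. The distributions $\ip{u}{\nabla f_i}$, $\partial_jf_i$ and $1$ also span a finite-dimensional space. Hence \eqref{eq:pde} for $\sum g_if_i$ is a finite linear system in the $g_i$, with coefficients affine in $w$. It is solvable on an open set of $w$. That set contains a point where the matrix and the augmented matrix both have their generic ranks, so the system is solvable over $\R(w)$. Clearing denominators gives \eqref{eq:PQ}.
\end{proof}

\begin{lemma}\label{lem:tools}
Let $G(z,w)$ be a polynomial in $w$ with tame coefficients.
\begin{enumerate}
\item[(a)] If $\ip{w}{\nabla G}$ is independent of $z$, then $G$ is linear in $z$.
\item[(b)] If $\ip{w}{\nabla G}=\sum_\alpha w^\alpha G_\alpha(z)$ on $\R^3$, then $\sum_\alpha(\theta\times\nabla)^\alpha G_\alpha=0$ for every $\theta\in\R^3$.
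\item[(c)] Let $f$ be bounded, and smooth away from the origin. If $p(\nabla)f$ is smooth on $\R^3$ for some nonzero polynomial $p$, then $f$ extends smoothly to the origin.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the Fourier transform in $z$ gives $\ip{w}{\xi}\widehat G=0$ on $\xi\ne0$. Multiplication by $\ip{w}{\xi}$ is an injective linear map on polynomials in $w$ of bounded degree, and it has a left inverse depending smoothly on $\xi\neq0$. So $\widehat G$ is supported at the origin and $G$ is polynomial in $z$. Being tame, it is linear.

For (b), substitute the commuting operators $\theta\times\nabla$ for $w$, and note that $\ip{\theta\times\nabla}{\nabla}=0$.

For (c), we use the following theorem \cite[Section~7.3]{Hormander}: for a compactly supported distribution $f_0$ and a nonzero polynomial $p$, the singular supports of $f_0$ and $p(\nabla)f_0$ have the same convex hull. Apply it to $f$ multiplied by a smooth cutoff equal to $1$ near the origin.
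\end{proof}

\begin{theorem}\label{thm:space}
A spatial position law has a separable time-to-go if and only if it is the skew pursuit law \eqref{eq:skew} for some $\omega\in\R^3$.
\end{theorem}
\begin{proof}
The expression \eqref{eq:T} is a combination of $|Mz|$, $z_1$, $z_2$ and $z_3$, so it is separable. For the converse, take $P$ from Lemma~\ref{lem:separable}. By \eqref{eq:rec} with $j=d+1$ and Lemma~\ref{lem:tools}(a), we have $P_d=\ip{A(w)}{z}$ for a nonzero homogeneous polynomial map $A$. The equation with $j=d$ is then
\begin{equation}\label{eq:second}
\ip{w}{\nabla P_{d-1}}=\ip{A(w)}{u}-Q_d(w).
\end{equation}
Lemma~\ref{lem:tools}(b) gives
\begin{equation}\label{eq:annih}
\ip{A(\theta\times\nabla)}{u}=\mathrm{const}\qquad\text{for every }\theta\in\R^3,
\end{equation}
and the constant is zero if $d\ge1$. Write $A=\sigma B$, where $\sigma$ is a scalar form and the components of $B$ have no common factor.

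\emph{Step 1: $B$ is linear and invertible.} Let $E\subset\R^3$ be the span of the values of $B$, and let $k=\dim E$. Using coordinates in $E$, form
\[
p(\xi)=\det\bigl[A(\theta_1\times\xi),\dots,A(\theta_k\times\xi)\bigr].
\]
Suppose that $p\not\equiv0$ for some $\theta_1,\dots,\theta_k$, and fix a unit vector $e\in E$. By Cramer's rule, $p(\xi)e$ is a combination of the vectors $A(\theta_i\times\xi)$ with polynomial coefficients. Then \eqref{eq:annih} shows that $p(\nabla)\ip{e}{u}$ is smooth. By Lemma~\ref{lem:tools}(c), $\ip{e}{u}$ has a limit at the origin. But \eqref{eq:admissible} gives $\ip{e}{u(te)}\ge c_0$ and $\ip{e}{u(-te)}\le-c_0$ for all $t>0$, a contradiction.

So the determinant vanishes identically in $\xi$ and the $\theta_i$. The same is then true with $B$ in place of $A$, and for complex arguments. For each complex $\xi\ne0$, the vectors $\theta\times\xi$ fill the plane $\sum\xi_iw_i=0$. Hence $B$ maps this plane into a proper subspace of $E\otimes\CC$. Let $V$ be the $k$-dimensional complex space of forms spanned by the components of $B$. We have shown that every line in $\PP^2$ is a component of some curve of the linear system $\PP(V)$.

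The pairs consisting of a line and a member of $\PP(V)$ containing it form a projective variety. This variety maps onto the two-dimensional space of lines, and it has finite fibres over $\PP(V)$. Therefore $k=3$, and every member of $\PP(V)$ contains a line.

Next, the rational map $B:\PP^2\dashrightarrow\PP^2$ has a two-dimensional image. Otherwise, since $k=3$, the closure of its image would be an irreducible curve other than a line. Each line is mapped into a line, so it would be mapped into a finite set and hence to a point. The map would then be constant, contrary to $k=3$.

Bertini's theorems \cite{Kleiman} state that a linear system of complex plane curves with no fixed component and a two-dimensional image has a reduced and irreducible general member. Here that member contains a line, so it is a line. Thus $B(w)=Mw$ for an invertible real matrix $M$, and $d\ge1$.

\emph{Step 2: $M^\top u$ is a gradient.} Let $g=\nabla\times(M^\top u)$. By \eqref{eq:admissible}, this distribution is a function bounded by a multiple of $1/|z|$. Equation \eqref{eq:annih} becomes $\sigma(\theta\times\nabla)\ip{\theta}{g}=0$, or
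\[
\sigma(\theta\times\xi)\,\ip{\theta}{\widehat g}=0 .
\]
If $\xi\neq0$ and the linear form $\ip{\xi}{w}$ does not divide $\sigma(w)$, there are three independent vectors $\theta$ with $\sigma(\theta\times\xi)\ne0$. Then $\widehat g$ vanishes near $\xi$. So $\widehat g$ is supported on finitely many lines through the origin.

A tempered distribution has finite order, so $\widehat g$ is annihilated by a product of powers of real linear forms that vanish on those lines. Equivalently, a product of directional derivatives annihilates $g$. Convolve $g$ with any compactly supported smooth function. The result tends to zero at infinity together with all its derivatives. Such a function vanishes if one of its directional derivatives does, so the derivatives can be removed one at a time. Hence $g=0$.

\emph{Step 3: $u=vMz/|Mz|$.} Write $M^\top u=\nabla\phi$ on $\R^3\setminus\{0\}$, and put $\psi(y)=\phi(M^{-1}y)$. The gradient of $\psi$ is $U(y)=u(M^{-1}y)$, which has length $v$. What follows is an elementary case of the rigidity theorem of Caffarelli and Crandall \cite{CC}.

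The function $\psi$ extends to a $v$-Lipschitz function on $\R^3$. Differentiating $|U|^2=v^2$ shows that $U$ is constant along the line $y+te$, where $e=U(y)/v$, until that line meets the origin. If the line misses the origin, then for every $x$,
\[
\psi(x)\ge\psi(y)+vt-v|x-y-te|\longrightarrow\psi(y)+v\ip{x-y}{e}\qquad(t\to\infty).
\]
The opposite Lipschitz bound with $t\to-\infty$ gives the reverse inequality. Then $u$ is constant, contrary to \eqref{eq:admissible}. So every such line meets the origin, and $U(y)=\pm vy/|y|$. The sign is constant by continuity. We absorb it by changing the signs of $M$ and $\sigma$ together.

\emph{Step 4: the symmetric part of $M$ is scalar.} We have $\ip{w}{\nabla(v|Mz|)}=\ip{Mw}{u}$. By \eqref{eq:second} and Lemma~\ref{lem:tools}(a),
\[
P_{d-1}=v\,\sigma(w)|Mz|+\ip{\tilde A(w)}{z}
\]
for a polynomial map $\tilde A$. Equation \eqref{eq:rec} with $j=d-1$ now reads
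\[
\ip{w}{\nabla P_{d-2}}=\sigma(w)\ip{Mu}{u}+\ip{\tilde A(w)}{u}-Q_{d-1}(w).
\]
Take the part that is even in $z$. This removes the middle term, because $u$ is odd, and replaces $P_{d-2}$ by its odd part. By Lemma~\ref{lem:tools}(b), $\sigma(\theta\times\nabla)\ip{Mu}{u}$ is constant. Choose $\theta$ for which this operator is nonzero. By Lemma~\ref{lem:tools}(c), $\ip{Mu}{u}$ has a limit at the origin. It is homogeneous of degree zero, so it is constant.

Since $u$ takes every value of length $v$, we conclude that $M+M^\top=2\kappa I$. By \eqref{eq:admissible}, $\kappa>0$. Dividing $M$ by $\kappa$ gives \eqref{eq:skew}.
\end{proof}
In particular, within this class, access to the range produces no additional law with a separable time-to-go.

\section{Rendezvous at a Prescribed Time and Heading}\label{sec:design}
The three components of $\omega$ can be used to fix the rendezvous time and the two angles of the terminal heading. Let $0<|w|<v$, and let $z_0$ be the initial relative position. Let the desired terminal heading be a unit vector $n_f$ in the cone $v\ip{n_f}{w}>|w|^2$. Define
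\begin{equation}\label{eq:mu}
c=vn_f-w,\qquad \mu=v-\frac{|c|^2}{\ip{c}{n_f}}=\frac{v\ip{n_f}{w}-|w|^2}{v-\ip{n_f}{w}}\in(0,v).
\end{equation}
We use the line of parameters
\begin{equation}\label{eq:omega}
\omega=\omega_0+hc,\qquad \omega_0=\frac{c\times n_f}{\ip{c}{n_f}},\qquad h\in\R .
\end{equation}
Put $y_0=z_0+\omega_0\times z_0$ and $q=c\times z_0$. By Theorem~\ref{thm:skew}, the rendezvous time is
\begin{equation}\label{eq:Th}
T(h)=\frac{v|y_0+hq|+\ip{2z_0-y_0-hq}{w}}{v^2-|w|^2}.
\end{equation}
If $q\ne0$, this function is convex and tends to infinity with $|h|$. Let $T_0$ be its minimum.

\begin{theorem}\label{thm:design}
Let $0<|w|<v$, $v\ip{n_f}{w}>|w|^2$ and $c\times z_0\ne0$. For every $T_f>T_0$, the equation $T(h)=T_f$ has two solutions, which are the roots of a quadratic. For either one, a defender that follows \eqref{eq:skew} and \eqref{eq:omega} from launch has the following properties.
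\begin{enumerate}
\item[(a)] It meets the target exactly at $T_f$, with terminal heading $n_f$.
\item[(b)] Throughout the flight, $|\aD|$ lies between two positive constant multiples of $(T_f-t)^{(2\mu-v)/(v-\mu)}$. In particular, $\aD$ is bounded if and only if $\mu\ge v/2$, that is,
\begin{equation}\label{eq:cone}
3v\ip{n_f}{w}\ge v^2+2|w|^2 .
\end{equation}
\item[(c)] If \eqref{eq:cone} holds and $T_1>T_0$, then $|\aD|$ has a bound that is independent of $T_f\in[T_1,\infty)$.
\end{enumerate}
Headings satisfying \eqref{eq:cone} exist exactly when $v\le2|w|$.
\end{theorem}
\begin{proof}
Convexity gives exactly two solutions. Isolating the norm in \eqref{eq:Th} and squaring gives a quadratic with leading coefficient $v^2|q|^2-\ip{q}{w}^2>0$.

We integrate the motion by stereographic projection, the usual device for conformal flows on a sphere. Put $y=Mz$, $\rho=|y|$ and $n=y/\rho$. Define $s$ by $ds=dt/\rho$ and $s(0)=0$, and let a prime now denote $d/ds$. By \eqref{eq:sandwich}, $\rho$ is comparable to $T_f-t$, so $s$ ranges over $[0,\infty)$. The motion is $y'=\rho Mw-vMy$.

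Equation \eqref{eq:omega} gives $Mc=(v-\mu)n_f$. Consequently,
\[
Mw=\mu n_f+\beta,\qquad\text{where }\beta=v\,\omega\times n_f .
\]
Write $y=y_\parallel n_f+y_\perp$. Identify the plane normal to $n_f$ with $\CC$, so that $n_f\times$ is multiplication by $i$. With $\nu=v\ip{\omega}{n_f}=vh\ip{c}{n_f}$, we obtain
\begin{align*}
\rho'&=\mu y_\parallel+\ip{\beta}{y_\perp}-v\rho,\\
y_\parallel'&=\mu\rho+\ip{\beta}{y_\perp}-vy_\parallel,\\
y_\perp'&=(\rho-y_\parallel)\beta-(v+i\nu)y_\perp .
\end{align*}
Thus $J=\rho-y_\parallel$ satisfies $J=J_0e^{-(v+\mu)s}$.

A straight flight meets the target at the unique root of the increasing function $vt-|z_0+tw|$, and no flight meets it earlier. Since $T_f>T_0$, our flight is not straight. In particular $J_0>0$, for otherwise $n\equiv n_f$. The stereographic coordinate $\zeta=y_\perp/J$ of $n$ then satisfies $\zeta'=\beta+(\mu-i\nu)\zeta$. Hence
\begin{equation}\label{eq:zeta}
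\zeta=\zeta_*+(\zeta(0)-\zeta_*)\,e^{(\mu-i\nu)s},\qquad \zeta_*=-\frac{\beta}{\mu-i\nu}.
\end{equation}
Again because the flight is not straight, $\Delta=|\zeta(0)-\zeta_*|>0$. Since $|n-n_f|^2=4/(1+|\zeta|^2)$ and $\mu>0$, part (a) follows.

We also have $\rho=J(1+|\zeta|^2)/2$ and $|n'|=2|\zeta'|/(1+|\zeta|^2)$. Therefore
\begin{equation}\label{eq:acc}
|\aD|=\frac{v|n'|}{\rho}=\frac{4v\,|\mu-i\nu|\,\Delta\,e^{(v+2\mu)s}}{J_0\,(1+|\zeta|^2)^2}.
\end{equation}
By \eqref{eq:zeta}, $1+|\zeta|^2$ is comparable to $e^{2\mu s}$. So $|\aD|$ is comparable to $e^{(v-2\mu)s}$, and $\rho$ is comparable to $e^{-(v-\mu)s}$. This proves (b).

For (c), insert $|\zeta-\zeta_*|^2\le(1+|\zeta|^2)(1+|\zeta_*|^2)$ into \eqref{eq:acc}. With $\mu\ge v/2$, this gives
\begin{equation}\label{eq:uniform}
|\aD|\le\frac{4v\,|\mu-i\nu|\,(1+|\zeta_*|^2)^2}{J_0\,\Delta^3}.
\end{equation}
The right side is continuous on the closed set $\{h:T(h)\ge T_1\}$. It remains to bound it as $h\to\pm\infty$.

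Since $\beta=O(|h|)$ and $\nu=vh\ip{c}{n_f}$, the point $\zeta_*$ stays bounded. The launch heading $n(0)$ tends to $n_\infty=\pm q/|q|$. This vector is normal to $c$ and so differs from $n_f$. Hence $J_0/|h|$ has a positive limit, and $|\mu-i\nu|/J_0$ stays bounded. Finally, by \eqref{eq:command}, $n'(0)/h$ tends to the projection of $c\times(w-vn_\infty)$ normal to $n_\infty$. This limit is nonzero, because its inner product with $c\times n_\infty$ is $|c|^2(\ip{w}{n_\infty}-v)$. So
\[
\Delta=\frac{|\zeta'(0)|}{|\mu-i\nu|}\ge\frac{|n'(0)|}{2|\mu-i\nu|}
\]
stays away from zero. This proves (c).

The left side of \eqref{eq:cone} is largest at $n_f=w/|w|$, where the condition reads $(v-|w|)(v-2|w|)\le0$. This gives the last assertion.
\end{proof}

For a rendezvous from directly behind the target, the bound takes a simple form.

\begin{corollary}\label{cor:tail}
Let $\kappa=v/|w|\in(1,2]$. Let $z_0$ have component $\ell\ge0$ along $w$ and a component of length $b>0$ normal to $w$. For every $T_f>(v|z_0|+|w|\ell)/(v^2-|w|^2)$, skew pursuit with
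\begin{equation}\label{eq:eta}
\omega=\eta\,\frac{w}{|w|},\qquad \eta=\frac1b\sqrt{\left(\frac{(v^2-|w|^2)T_f-|w|\ell}{v}\right)^2-|z_0|^2}
\end{equation}
meets the target at $T_f$ with heading $w/|w|$. Throughout the flight,
\begin{equation}\label{eq:tailbound}
|\aD|\le\frac{4v^2}{b}\,\sup_{x\ge1}\frac{x^{2+\kappa}}{(1+x^2)^2}\le\frac{4v^2}{b}.
\end{equation}
\end{corollary}
\begin{proof}
Take $n_f=w/|w|$ in Theorem~\ref{thm:design}. Then $\omega_0=0$, $\mu=|w|$, $\nu=v\eta$ and $\zeta_*=0$, and \eqref{eq:eta} solves $T=T_f$. Since $y_\parallel(0)=\ell\ge0$, we have $\Delta=|\zeta(0)|\ge1$, so that $|\zeta|\geq1$ and $e^{vs}\le|\zeta|^\kappa$. Moreover,
\[
J_0\Delta=b\sqrt{1+\eta^2},\qquad |\mu-i\nu|\le v\sqrt{1+\eta^2},\qquad \Delta e^{2\mu s}=|\zeta|^2/\Delta .
\]
Substituting these into \eqref{eq:acc} gives \eqref{eq:tailbound}.
\end{proof}

\begin{remark}\label{rem:planar}
Planar deviated pursuit has no such property. Its lateral acceleration is $v\,[\,|w|\sin(\varphi-\lambda)-v\sin\delta\,]/r$, which can stay bounded as $r\to0$ only if $v|\sin\delta|\le|w|$. By \eqref{eq:Tplane}, this confines the rendezvous time to a bounded interval.
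\end{remark}

\begin{remark}
Once the pursuer and the evader fly straight on a collision course, their time-to-go $\tgo^\mathrm{EP}=-r_\mathrm{EP}/\dot r_\mathrm{EP}$ is exact. Suppose that the defender is launched at that stage and that Theorem~\ref{thm:design} applies with $T_f=\tgo^\mathrm{EP}-t_\mathrm{margin}$. Then the time margin of \cite{SKM} is held throughout the flight, in either stance, and the terminal heading is prescribed as well.
\end{remark}

\section{Numerical Example}\label{sec:example}
The values in this section are evaluated from the formulas above. We take the speeds of the defensive scenario in \cite{SKM}, namely $v=400$ m/s and $|w|=300$ m/s, and an initial range of $10$ km. We place the defender $\ell=6$ km behind the evader and $b=8$ km to one side.

By Remark~\ref{rem:planar}, planar deviated pursuit with bounded acceleration needs $|\sin\delta|\le3/4$. By \eqref{eq:Tplane}, it cannot delay the rendezvous beyond $151$ s, however large the acceleration limit is. Corollary~\ref{cor:tail} covers every $T_f>82.9$ s, and three cases are listed below.
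\begin{center}
\begin{tabular}{ccc}
\toprule
$T_f$ (s) & $\eta$ & Lead angle at launch\\
\midrule
100 & 1.04 & $39.7^\circ$\\
200 & 3.60 & $70.9^\circ$\\
400 & 8.09 & $81.2^\circ$\\
\bottomrule
\end{tabular}
\end{center}
Here $\kappa=4/3$, and the supremum in \eqref{eq:tailbound} is attained at $x^2=5$. Hence
\[
|\aD|\le\frac{5^{5/3}}{9}\,\frac{v^2}{b}<32.5\ \mathrm{m/s^2}
\]
for every such $T_f$. The defender spends the extra time spiralling around the evader's track. By Theorem~\ref{thm:design}(b), its acceleration vanishes quadratically at the rendezvous.

\section{Conclusions}\label{sec:conclusions}
Deviated pursuit is the only nonconstant analytic bearing law in the plane with a closed-form time-to-go against constant-velocity targets. Skew pursuit is the only spatial position law with a separable one. Its two additional parameters fix the terminal heading, and under \eqref{eq:cone} it allows arbitrarily late rendezvous within a single acceleration bound.

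The two classifications have different hypotheses. We have not classified range-dependent laws in the plane, or spatial laws whose time-to-go is elementary but not separable. The rendezvous results assume a straight-flying target and a free launch heading. Corrections for launch errors and target maneuvers, built on \eqref{eq:T}, remain to be studied.

\begin{thebibliography}{99}
\bibitem{SKM} A. Sinha, S. R. Kumar, and D. Mukherjee, ``Three-agent time-constrained cooperative pursuit-evasion,'' \emph{J. Intell. Robot. Syst.}, 2022, doi:10.1007/s10846-022-01570-y; arXiv:2106.01895.
\bibitem{Shneydor} N. A. Shneydor, \emph{Missile Guidance and Pursuit: Kinematics, Dynamics and Control}. Horwood, 1998.
\bibitem{Lotka} A. J. Lotka, ``Families of curves of pursuit, and their isochrones,'' \emph{Amer. Math. Monthly}, vol. 35, pp. 421--424, 1928.
\bibitem{Wunderlich} W. Wunderlich, ``\"Uber die Hundekurven mit konstantem Schielwinkel,'' \emph{Monatsh. Math.}, vol. 61, pp. 277--311, 1957.
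\bibitem{CS} O. I. Chashchina and Z. K. Silagadze, ``The dog-and-rabbit chase problem as an exercise in introductory kinematics,'' arXiv:0711.3293.
\bibitem{LS} R. Livermore and T. Shima, ``Deviated pure-pursuit-based optimal guidance law for imposing intercept time and angle,'' \emph{J. Guid. Control Dyn.}, vol. 41, no. 8, 2018.
\bibitem{KM} S. R. Kumar and D. Mukherjee, ``Deviated pursuit based interception at a priori fixed time,'' \emph{J. Guid. Control Dyn.}, 2019, doi:10.2514/1.G004284.
\bibitem{JLT} I.-S. Jeon, J.-I. Lee, and M.-J. Tahk, ``Impact-time-control guidance law for anti-ship missiles,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 14, no. 2, pp. 260--266, 2006.
\bibitem{CK} N. Cho and Y. Kim, ``Modified pure proportional navigation guidance law for impact time control,'' \emph{J. Guid. Control Dyn.}, vol. 39, 2016.
\bibitem{Becker} K. Becker, ``Closed-form solution of pure proportional navigation,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 26, 1990.
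\bibitem{DG} N. Dhananjay and D. Ghose, ``Accurate time-to-go estimation for proportional navigation guidance,'' \emph{J. Guid. Control Dyn.}, vol. 37, 2014.
\bibitem{GGR} S. Ghosh, D. Ghose, and S. Raha, ``Unified time-to-go algorithms for proportional navigation class of guidance,'' \emph{J. Guid. Control Dyn.}, vol. 39, 2016.
\bibitem{Dong} W. Dong, C. Wang, J. Liu, J. Wang, and M. Xin, ``Three-dimensional vector guidance law with impact time and angle constraints,'' \emph{J. Franklin Inst.}, 2023.
\bibitem{Cao} R. Cao, T. Han, C. Li, and S. He, ``Analytical 3D proportional navigation guidance for field-of-view constrained impact time control,'' journal article, record at \url{https://research.buaa.edu.cn}.
\bibitem{Helical} ``Three-dimensional helical guidance with impact time constraints,'' journal article, record at \url{https://research.buaa.edu.cn/en/publications/three-dimensional-helical-guidance-with-impact-time-constraints/}.
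\bibitem{Wu} F. Wu, Z. Chen, X. Shao, and K. Wang, ``Nonlinear optimal guidance with constraints on impact time and impact angle,'' arXiv:2406.04707.
\bibitem{DS} J. H. Davenport and M. F. Singer, ``Elementary and Liouvillian solutions of linear differential equations,'' \emph{J. Symbolic Comput.}, vol. 2, 1986.
\bibitem{Rosenlicht} M. Rosenlicht, ``On Liouville's theory of elementary functions,'' \emph{Pacific J. Math.}, vol. 65, no. 2, 1976.
\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
\bibitem{Kleiman} S. L. Kleiman, ``Bertini and his two fundamental theorems,'' \emph{Rend. Circ. Mat. Palermo (2) Suppl.}, vol. 55, 1998.
\bibitem{CC} L. A. Caffarelli and M. G. Crandall, ``Distance functions and almost global solutions of eikonal equations,'' \emph{Comm. Partial Differential Equations}, vol. 35, 2010.
\end{thebibliography}

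\end{document}
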